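# A Hessian based algorithm with polylogarithmic iteration count for overlapping sparse group Lasso problems with diagonally dominant Gram matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hessian based methods for the sparse group Lasso rely on a closed form proximal mapping, which is in general unavailable when the groups overlap. We consider arbitrary overlapping groups and assume that the Gram matrix is diagonally dominant or, more generally, is given as a sum of outer products of vectors with at most two nonzero entries. We prove that the problem can then be solved to accuracy $\varepsilon$ with $O(\log^6(NU/\varepsilon))$ sparse, diagonally dominant Newton systems. Here $N$ is the input size, and $U$ bounds the data and the variables. No strong convexity, error bound, nondegeneracy or knowledge of the signs of a solution is required. With a fast linear solver, the method has nearly linear work and polylogarithmic parallel depth. The norms may have different centers and diagonal weights, so the result also covers geometric medians with missing data. The main step shows that, at every point, a lifted objective function has a convex submodular model that captures a fixed fraction of the optimality gap.

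## 1 Introduction

This paper concerns the number of Newton systems needed to solve the sparse group Lasso (SGLasso) problem

$$\min_{x\in\mathbb R^n}\ \frac12\|Ax-b\|^2+\lambda_1\|x\|_1+\lambda_2\sum_{l=1}^g w_l\|x_{G_l}\|, \tag{1}$$

where $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, $\lambda_1,\lambda_2\ge0$ and $w_l>0$. The groups $G_l\subseteq\{1,\dots,n\}$ may overlap in any way.

For disjoint groups, Zhang, Zhang, Sun and Toh [22] developed a semismooth Newton augmented Lagrangian method. In their experiments it usually takes a few dozen Newton steps, even with millions of variables. They named a Hessian based algorithm for overlapping groups as their final goal. Their construction uses a decomposition of the proximal mapping of the regularizer, which extends to tree-structured groups [13]. For general groups, the lack of a closed form is still regarded as an obstacle to semismooth Newton methods [5]. The methods used instead include inexact proximal gradient methods [17, 21], smooth reparametrizations [16] and splitting methods combined with dimension reduction [5].

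The published high accuracy bounds that we know for (1) grow polynomially with the problem size or with a condition number. Interior point methods take $O(\sqrt N)$ Newton steps, up to logarithmic factors, for a sum of $N$ Euclidean norms [20]. More is known for two related problems. For nonnegative quadratic programs with a symmetric M-matrix, Vladu [19] reduced the number of interior point iterations to $\widetilde O(n^{1/3})$. For graph Laplacians, Chen, Peng and Wang [8] gave a nearly linear time algorithm based on recursive graph approximation. For the geometric median, Cohen et al. [9] obtained nearly linear time by using the fact that its Hessian is close to a rank one modification of a multiple of the identity. These results do not cover overlapping groups.

We show that polylogarithmically many Newton systems suffice for every group structure, under the following condition on the Gram matrix $Q=A^TA$.

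**Assumption 1.1.** *The matrix $Q$ is given in the form $Q=\sum_{k=1}^s q_kq_k^T$, where each $q_k\in\mathbb R^n$ has at most two nonzero entries.*

Such matrices are said to have factor width two [7]. The assumption holds if each row of $A$ has at most two nonzero entries, as in estimation from pairwise measurements or denoising with a graph smoothness term. It also holds if $Q$ is diagonally dominant: take one vector for each pair of off-diagonal entries and one for each diagonal remainder. The matrix $Q$ may be singular.

Our main result, Theorem 4.4, states that under Assumption 1.1 an $\varepsilon$-optimal solution can be computed with $O(\log^6(NU/\varepsilon))$ symmetric diagonally dominant (SDD) linear systems. Here $N$ is the input size, and $U$ bounds the data and the variables. The theorem allows bound constraints and norms with different centers and diagonal weights. It therefore includes the graph problem of [8] and the geometric median, and Theorem 4.3 replaces the factor $n^{1/3}$ for the quadratic programs of [19] by a squared logarithm. For Gram matrices outside Assumption 1.1 we obtain less. Corollary 5.2 then has an extra factor $\sqrt\kappa$, where $\kappa$ is the condition number relative to a matrix that satisfies the assumption.

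The main difficulty comes from the signs. If $Q$ is diagonal, the signs of a solution of (1) can be read from $A^Tb$, and the objective function is submodular in the absolute values of the variables. If $Q$ couples the variables, or if the norms have different centers, no such orthant is available. A group may have to shrink almost to zero and then grow in another direction, and one such event may trigger the next. We deal with this by treating the positive and negative parts of a *step* as independent variables. This gives a convex submodular model in which all sign changes are allowed at once (Theorem 3.1). The model can be minimized from above, without ever increasing a coordinate between stages. The resulting quadratic programs obey a maximum principle, so Newton's method has a dimension-free region of convergence in the $\ell_\infty$ norm.

Several tools are taken from earlier work. The quadratic variational form of the norm is classical [4]. Doubling variables to remove signs is a device for inequalities in two variables [12]. Iterative refinement with models that are accurate up to a scaling of the argument appears in [1, 8]. Newton steps on boxes where a quadratic model is stable were used in [3, 10, 14]. The exponential penalty is studied in [11], and the scaling procedure of Lemma 4.1 follows [2].

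Section 2 introduces a more general problem and its lifting. Section 3 constructs the submodular model. Section 4 presents the algorithm and proves the complexity bound. Section 5 gives applications and discusses the assumptions, and section 6 concludes.

**Notation.** Inequalities and absolute values of vectors are componentwise. The componentwise maximum and minimum are $u\vee v$ and $u\wedge v$, and $[u,v]:=\{x\mid u\le x\le v\}$. The vector of ones is $\mathbf 1$. We write $\|u\|_H^2:=\langle u,Hu\rangle$ and

$$\operatorname{Rem}_f(u',u):=f(u')-f(u)-\langle\nabla f(u),u'-u\rangle .$$

An $\varepsilon$-minimizer is a feasible point whose value exceeds the minimum by at most $\varepsilon$. We count real arithmetic operations, including $\exp$ and $\log$. All constants in $O(\cdot)$ are absolute.

## 2 Preliminaries

We study the problem

$$(\mathrm P)\qquad \min_{x\in X}\ h(x):=\frac12\langle x,Qx\rangle+\langle c,x\rangle+\sum_{l=1}^g\|B_lx-b_l\|.$$

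Here $X\subset\mathbb R^n$ is a nonempty compact box, $Q$ satisfies Assumption 1.1, and **each row of each $B_l$ has at most one nonzero entry**. The objective function of (1) has this form up to a constant, with the $\ell_1$ norm written as $n$ singleton groups.

Let $N$ be the sum of $n$, $s$ and the total number of rows of the $B_l$. Let $U\ge2$ bound the absolute values of the entries of $q_k,c,B_l,b_l$ and of the endpoints of $X$. Fix $\varepsilon\in(0,1/2]$ and put

$$L:=\log(NU/\varepsilon).$$

We call a quantity *moderate* if its absolute value is at most $(NU/\varepsilon)^{O(1)}$. No lower bound on the nonzero data is assumed.

Number the rows of all the $B_l$ by a single index $j$. Row $j$ belongs to a group $l(j)$, and the corresponding entry of $B_{l(j)}x-b_{l(j)}$ has the form

$$y_j(x)=\gamma_jx_{i(j)}+\text{constant}.$$

Put $\tau:=\varepsilon/N$ and $Z:=X\times[\tau,2NU^2]^g=:[\underline z,\overline z]$. For $z=(x,t)\in Z$, define the lifted objective function

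$$\Phi(z):=\frac12\langle x,Qx\rangle+\langle c,x\rangle+\frac12\sum_l t_l+\frac12\sum_j\frac{y_j(x)^2}{t_{l(j)}} .$$

Its values and gradient are moderate on $Z$. Let $\Phi^*:=\min_Z\Phi$.

**Lemma 2.1.** *If $(x,t)$ is an $\varepsilon/2$-minimizer of $\Phi$ on $Z$, then $x$ is an $\varepsilon$-minimizer of (P).*

*Proof.* For $x\in X$, each $a=\|B_lx-b_l\|$ is at most $2NU^2$. We have $\frac12(t+a^2/t)-a=(t-a)^2/(2t)$. This is nonnegative for all $t>0$, and it is at most $\tau/2$ for $t=\max\{a,\tau\}$. Hence $h(x)\le\Phi(x,t)$ on $Z$, and $\Phi^*\le\min_Xh+\varepsilon/2$. $\square$

For $t>0$, $\beta>-t$ and $r:=y/t$, writing $y+\alpha=r(t+\beta)+(\alpha-r\beta)$ gives

$$\frac{(y+\alpha)^2}{t+\beta}=ry+2r\alpha-r^2\beta+D(\alpha,\beta),\qquad D(\alpha,\beta):=\frac{(\alpha-r\beta)^2}{t+\beta}. \tag{2}$$

Let $D_j$ denote $D$ with the parameters $y=y_j(x)$ and $t=t_{l(j)}$. If $z$ and $z+\Delta$ belong to $Z$, and $\Delta_x$ is the $x$-part of $\Delta$, then

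$$\Phi(z+\Delta)-\Phi(z)=\langle\nabla\Phi(z),\Delta\rangle+\frac12\sum_k\langle q_k,\Delta_x\rangle^2+\frac12\sum_jD_j\big(\gamma_j\Delta_{i(j)},\Delta_{n+l(j)}\big). \tag{3}$$

A function $f$ on a product of intervals is *submodular* if $f(u\vee v)+f(u\wedge v)\le f(u)+f(v)$ for all $u,v$. A continuously differentiable function is submodular if each partial derivative is nonincreasing in the other variables [18]. We also need the following maximum principle.

**Lemma 2.2.** *Let $K$ be symmetric positive definite with nonpositive off-diagonal entries. Then $K^{-1}$ is entrywise nonnegative. In particular, $|u|\le aK\mathbf 1$ implies $\|K^{-1}u\|_\infty\le a$.*

*Proof.* The first statement is classical [6, Chapter 6]. It gives $|K^{-1}u|\le K^{-1}|u|\le a\mathbf 1$. $\square$

## 3 A submodular model of the lifted objective function

In this section we replace the right-hand side of (3) by a submodular function of nonnegative variables. The function $D$ grows only linearly along some rays, and this growth may almost cancel the linear term in (3). It is therefore not enough to approximate the values of $D$ within a constant factor. The comparison below loses only a constant factor in the *length of the step*.

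Fix $y\ge0$, $t>0$, $r=y/t$ and an integer $\nu\ge2$. For $a\ge0$, let

$$\omega(a):=(a^\nu+y^\nu)^{1/\nu}-y .$$

This function is smooth and convex, with $0\le\omega'\le1$ and $\max\{a-y,0\}\le\omega(a)\le a$. For four independent nonnegative variables $\alpha^\pm,\beta^\pm$, define $R(\alpha^\pm,\beta^\pm):=R_1+R_2+R_3$, where

$$R_1:=\frac{(\alpha^+-r\beta^+)^2}{t+\beta^+},\qquad R_2:=\frac{2r(\alpha^--r\beta^-)^2}{y+\alpha^-},\qquad R_3:=\frac{\omega(\alpha^-)^2}{t+\beta^+}. \tag{4}$$

If $y=0$, we set $R_2:=0$. The three terms account for growth, shrinkage and a change of sign, respectively.

**Lemma 3.1.** *(a) If $\alpha^\pm,\beta^\pm\ge0$ and $\beta^-\le t$, then*

$$D\Big(\frac{\alpha^+-\alpha^-}{10},\frac{\beta^+-\beta^-}{10}\Big)\le\frac1{10}R(\alpha^\pm,\beta^\pm).$$

*(b) If $\alpha\in\mathbb R$, $\beta>-t$, $\alpha^\pm=\max\{\pm\alpha,0\}$ and $\beta^\pm=\max\{\pm\beta,0\}$, then*

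$$R\Big(\frac{\alpha^\pm}2,\frac{\beta^\pm}2\Big)\le\frac12D(\alpha,\beta)+2^{-\nu}\,\frac{y(|\alpha|+y)}{t}.$$

*Proof.* By (2), $D=D_++D_-$, where

$$D_+(\alpha,\beta):=\frac{\max\{y+\alpha,0\}^2}{t+\beta}-ry-2r\alpha+r^2\beta,\qquad D_-(\alpha,\beta):=\frac{\min\{y+\alpha,0\}^2}{t+\beta}.$$

Both functions are convex on $\{\beta>-t\}$ and vanish at the origin. Moreover,

$$R_1=D_+(\alpha^+,\beta^+),\qquad R_3\ge D_-(-\alpha^-,\beta^+),\qquad D_-(\alpha,\beta)=0\ \text{ for }\alpha\ge0. \tag{5}$$

We first show that, for $a\ge0$ and $0\le\sigma\le t$,

$$D_+(-a/5,-\sigma/5)\le\tfrac15R_2(a,\sigma), \tag{6}$$

and that, if also $\sigma<t$,

$$R_2(a/2,\sigma/2)\le\tfrac12D_+(-a,-\sigma). \tag{7}$$

All these terms vanish if $y=0$. Suppose that $y>0$ and put $u:=r\sigma\in[0,y]$. For $\sigma<t$, we have $D_+(-a,-\sigma)=rG(a,u)$ with

$$G(a,u)=\begin{cases}(a-u)^2/(y-u),&a\le y,\\ 2a-y-u,&a\ge y.\end{cases}$$

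Also,

$$\frac{R_2(a,\sigma)}{r}=\frac{2(a-u)^2}{y+a}=2(a-y-2u)+\frac{2(y+u)^2}{y+a}. \tag{8}$$

If $a\le5y$, then $5G(a/5,u/5)=(a-u)^2/(5y-u)$, and (6) follows from $y+a\le2(5y-u)$. If $a\ge5y$, then $5G(a/5,u/5)=2a-5y-u\le2(a-y-2u)$, and (6) follows from (8).

Inequality (7) reads $(a-u)^2/(y+a/2)\le G(a,u)$, which is clear for $a\le y$. For $a\ge y$, put $a_0:=a-u$ and $y_0:=y-u$, so that $a_0\ge y_0>0$. Then

$$(y+a/2)\,G(a,u)\ge(y_0+a_0/2)(2a_0-y_0)=a_0^2+\tfrac32a_0y_0-y_0^2\ge a_0^2 .$$

This proves (7).

(a) The argument of $D$ is the midpoint of $\frac15(\alpha^+,\beta^+)$ and $-\frac15(\alpha^-,\beta^-)$. By convexity, (5) and (6), the value of $D_+$ there is at most $(R_1+R_2)/10$. The same point is the midpoint of $\frac15(-\alpha^-,\beta^+)$ and $\frac15(\alpha^+,-\beta^-)$. By convexity and (5), the value of $D_-$ there is at most $R_3/10$.

(b) The derivative $\partial_\alpha D_+$ is nonincreasing in $\beta$, so $D_+$ is submodular. Applying this to $(\alpha,\beta)$ and $(0,0)$ gives

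$$D_+(\alpha^+,\beta^+)+D_+(-\alpha^-,-\beta^-)\le D_+(\alpha,\beta).$$

By convexity and (7), the value of $R_1+R_2$ at the halved arguments is thus at most $\frac12D_+(\alpha,\beta)$.

The function $2\omega(a/2)=(a^\nu+(2y)^\nu)^{1/\nu}-2y$ is nondecreasing and $1$-Lipschitz in $a$. At $a=y$ it is at most $2y\,2^{-\nu}/\nu\le2^{-\nu}y$. Hence $2\omega(\alpha^-/2)\le a_1+2^{-\nu}y$, where $a_1:=\max\{\alpha^--y,0\}$. Since $D_-(\alpha,\beta)=a_1^2/(t+\beta)$ and $\beta\le\beta^+$, the value of $R_3$ at the halved arguments is at most

$$\frac{(a_1+2^{-\nu}y)^2}{2(t+\beta^+)}\le\frac12D_-(\alpha,\beta)+2^{-\nu}\,\frac{y(|\alpha|+y)}t .$$

Adding the two estimates completes the proof. $\square$

By (2) and (8), each term in (4) is an affine function plus a nonnegative multiple of a function of the type considered in the next lemma. Put

$$\rho:=\exp(-1/\nu).$$

**Lemma 3.2.** *Let $\varphi(a)$ be either $y+a$ or $\omega(a)$, and let $\psi(a,S):=\varphi(a)^2/S$ for $a\ge0$ and $S>0$. Then $\psi$ is convex and $\partial_a\partial_S\psi\le0$. If $u=(a,S)$ and $u'=(a',S')$ satisfy $\rho u\le u'\le\rho^{-1}u$, then*

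$$\frac1{50}\|u'-u\|^2_{\nabla^2\psi(u)}\le\operatorname{Rem}_\psi(u',u)\le\frac{25}2\|u'-u\|^2_{\nabla^2\psi(u)} .$$

*Proof.* We evaluate $\varphi,\varphi',\varphi''$ at $a$. Put

$$E:=\varphi'\cdot(a'-a)-\frac{\varphi\cdot(S'-S)}{S},\qquad V:=\varphi\varphi''\cdot(a'-a)^2,\qquad T:=\operatorname{Rem}_\varphi(a',a).$$

Differentiation gives $\partial_a\partial_S\psi=-2\varphi\varphi'/S^2\le0$ and

$$\tfrac12\|u'-u\|^2_{\nabla^2\psi(u)}=(E^2+V)/S\ge0 .$$

This proves the first assertions. Applying (2) with $\varphi(a)$ and $S$ in place of $y$ and $t$ gives

$$\operatorname{Rem}_\psi(u',u)=\frac{(E+T)^2}{S'}+\frac WS,\qquad W:=2\varphi T .$$

We claim that

$$\exp(-3/2)\,V\le W\le\exp(3/2)\,V,\qquad T^2\le W. \tag{9}$$

If $\varphi$ is affine or $a=0$, then $T=V=0$. Otherwise $\varphi=\omega$ and $a,y>0$. In this case

$$\omega''(a)=(\nu-1)y^\nu a^{\nu-2}(a^\nu+y^\nu)^{1/\nu-2},$$

so the derivative of $\log\omega''$ with respect to $\log a$ has absolute value at most $\nu+1$. Taylor's formula and $(\nu+1)/\nu\le3/2$ give the first part of (9).

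As a function of $a^\nu$, $\omega$ is concave and vanishes at zero. Therefore $a\omega'(a)\le\nu\omega(a)$, and $\omega(a')\le(a'/a)^\nu\omega(a)\le3\omega(a)$ when $a'\ge a$. If $a'\ge a$, then $T\le\omega(a')-\omega(a)\le2\omega(a)$. If $a'<a$, then $T\le\omega'(a)(a-a')\le a\omega'(a)/\nu\le\omega(a)$. Thus $0\le T\le2\varphi$, which proves (9).

Since $T^2\le W$, the numbers $(E+T)^2+W$ and $E^2+W$ are within a factor $3$ of each other. Also, $S'$ and $S$ are within a factor $\exp(1/2)$. Hence $\operatorname{Rem}_\psi(u',u)$ and $(E^2+V)/S$ are within a factor $3\exp(2)<25$. $\square$

We now assemble the model at a point $z=(x,t)\in Z$. Changing the sign of a row of $(B_l,b_l)$ does not change $\Phi$, so we may assume that $y_j(x)\ge0$ for all $j$. The variable of the model is

$$d=(d^+,d^-)\in[0,\bar d],\qquad \bar d:=(\overline z-z,\ z-\underline z)\in\mathbb R^{2(n+g)} .$$

For a real number $\gamma$ and an index $i$, define

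$$d^\pm[\gamma,i]:=\begin{cases}|\gamma|\,d_i^\pm,&\gamma\ge0,\\ |\gamma|\,d_i^\mp,&\gamma<0.\end{cases}$$

Each of these is a nonnegative multiple of one coordinate of $d$, and their difference is $\gamma(d_i^+-d_i^-)$.

Write $\langle q_k,x\rangle=\gamma x_i-\gamma'x_{i'}$, where $i\ne i'$ or $\gamma'=0$, and put

$$C_k(d):=\big(d^+[\gamma,i]-d^+[\gamma',i']\big)^2+\big(d^-[\gamma,i]-d^-[\gamma',i']\big)^2 .$$

Let $R^j$ denote $R$ with the parameters $y=y_j(x)$ and $t=t_{l(j)}$. The model is

$$\Psi_z(d):=\langle\nabla\Phi(z),d^+-d^-\rangle+\frac12\sum_kC_k(d)+\frac12\sum_jR^j\big(d^\pm[\gamma_j,i(j)],\ d^\pm_{n+l(j)}\big). \tag{10}$$

**Theorem 3.1.** *Suppose that Assumption 1.1 holds. There is a moderate number $M$ such that, for every $z\in Z$ and every integer $\nu\ge2$, the function $\Psi=\Psi_z$ has the following properties on $[0,\bar d]$.*

*(i) The point $z':=z+(d^+-d^-)/10$ belongs to $Z$, and $\Phi(z')\le\Phi(z)+\Psi(d)/10$.*

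*(ii) $\min\Psi\le-\frac12(\Phi(z)-\Phi^*)+2^{-\nu}M$.*

*(iii) $\Psi$ is convex and submodular. Its Hessian has $O(N)$ nonzero entries, and those off the diagonal are nonpositive. Moreover, $|\Psi|\le M$ and $\|\nabla\Psi\|\le M$.*

*(iv) If $\rho d\le d'\le\rho^{-1}d$, then*

$$\frac1{50}\|d'-d\|^2_{\nabla^2\Psi(d)}\le\operatorname{Rem}_\Psi(d',d)\le\frac{25}2\|d'-d\|^2_{\nabla^2\Psi(d)} .$$

*Proof.* (i) Feasibility follows from the definition of $\bar d$, which also gives $d^-_{n+l}\le t_l$. For $\Delta=(d^+-d^-)/10$, we have $\langle q_k,\Delta_x\rangle^2\le2C_k(d)/100$. Now apply Lemma 3.1(a) to (3).

(ii) Let $z+\Delta$ minimize $\Phi$ on $Z$, and let $d^\pm:=(\pm\Delta)\vee0$. Then $d\in[0,\bar d]$, and $d^\pm[\gamma,i]$ are the positive and negative parts of $\gamma\Delta_i$. The two differences that are squared in $C_k(d)$ therefore have a nonpositive product. It follows that $C_k(d)\le\langle q_k,\Delta_x\rangle^2$. Lemma 3.1(b) and (3) give the asserted bound for $\Psi(d/2)$. The factor multiplying $2^{-\nu}$ is moderate because $t_l\ge\tau$.

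(iii) Each $C_k$ is a convex quadratic with nonpositive mixed derivatives. Up to affine functions, each remaining term is a nonnegative multiple of a function $\psi(a,S)$ from Lemma 3.2. Here $a$ is a nonnegative multiple of one coordinate of $d$, and $S$ is a positive constant plus a nonnegative multiple of another coordinate. This proves the statements on convexity, submodularity and the Hessian.

The first derivatives of $R_1$ and $R_3$ are moderate, uniformly in $\nu$, because $t_l\ge\tau$ and $0\le\omega'\le1$. Those of $R_2$ are moderate by (8), because $(y+u)/(y+a)\le2$. Finally, $\Psi(0)=0$ and $\bar d$ is moderate.

(iv) For the quadratic terms, the remainder equals half the Hessian form. For the other terms, the pairs $(a,S)$ just described satisfy the hypothesis of Lemma 3.2. Summing proves the claim. $\square$

## 4 An inexact Hessian based method

Put $\eta:=\varepsilon/16$ and choose an integer $\nu\ge2$ with $2^{-\nu}M\le\eta$ and $\nu=O(L)$. The outer method minimizes the model repeatedly.

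---

**Algorithm 1:** An inexact model method for solving (P)

Choose $z^0\in Z$. For $k=0,1,\dots$, perform the following steps.

**Step 1.** Form $\Psi_{z^k}$ by (10), and compute an $\eta$-minimizer $d$ of

$$\min\{\Psi_{z^k}(d)\mid0\le d\le\bar d\}. \tag{11}$$

**Step 2.** Set $z^{k+1}=z^k+(d^+-d^-)/10$.

---

### 4.1 Convergence rate of Algorithm 1

**Theorem 4.1.** *Under Assumption 1.1, the iterates $z^k=(x^k,t^k)$ of Algorithm 1 satisfy*

$$\Phi(z^k)-\Phi^*\le(19/20)^k\big(\Phi(z^0)-\Phi^*\big)+\varepsilon/4 .$$

*In particular, $x^k$ is an $\varepsilon$-minimizer of (P) after $O(L)$ iterations.*

*Proof.* By Theorem 3.1(i) and (ii),

$$\Phi(z^{k+1})-\Phi^*\le\tfrac{19}{20}\big(\Phi(z^k)-\Phi^*\big)+\eta/5 .$$

The accumulated errors are at most $4\eta=\varepsilon/4$. The initial gap is moderate, so Lemma 2.1 gives the last assertion. $\square$

### 4.2 A descending Newton method for solving the subproblem (11)

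By Theorem 3.1(iv), a quadratic approximation of $\Psi$ is reliable on every box $[\rho d,d]$. For a general convex function, minimizing over such boxes could push a coordinate far below its optimal value. Submodularity rules out any significant loss of this kind, provided that we start at the top corner $\bar d$.

---

**Algorithm 2:** A descending Newton method for solving (11)

Let integers $I,J\ge1$ and a tolerance $\delta>0$ be given. Set $d^0=\bar d$. For $k=0,\dots,I-1$, perform the following steps.

**Step 1.** Set $\mathcal B_k=[\rho d^k,d^k]$ and $u^0=d^k$.

**Step 2.** For $j=0,\dots,J-1$, let $u^{j+1}$ be a $\delta$-minimizer of

$$\min_{u\in\mathcal B_k}\ \langle\nabla\Psi(u^j),u-u^j\rangle+\frac{25}2\|u-u^j\|^2_{\nabla^2\Psi(u^j)} . \tag{12}$$

**Step 3.** Set $d^{k+1}=u^J$.

---

**Theorem 4.2.** *Let $\Psi$ be the model (10). There are $I=O(L^2)$, $J=O(L)$ and $\delta>0$ with $1/\delta$ moderate such that $d^I$ is an $\eta$-minimizer of (11).*

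*Proof.* Fix $k$, and let $\hat u$ minimize $\Psi$ on $\mathcal B_k$. Theorem 3.1(iv) applies to any two points of this box. By its upper estimate, the objective function of (12) is at least $\Psi(u)-\Psi(u^j)$. By its lower estimate, the value of that objective function at $u^j+(\hat u-u^j)/625$ satisfies

$$\frac1{625}\Big(\langle\nabla\Psi(u^j),\hat u-u^j\rangle+\frac1{50}\|\hat u-u^j\|^2_{\nabla^2\Psi(u^j)}\Big)\le\frac{\Psi(\hat u)-\Psi(u^j)}{625}.$$

Thus

$$\Psi(u^{j+1})-\Psi(\hat u)\le\tfrac{624}{625}\big(\Psi(u^j)-\Psi(\hat u)\big)+\delta .$$

For a suitable $J=O(\log(M/\delta))$, the point $d^{k+1}$ is therefore a $\delta'$-minimizer of $\Psi$ on $\mathcal B_k$, where $\delta':=626\delta$.

Next we prove by induction that

$$\Psi(d^k)\le\Psi(w)+k\delta'\qquad\text{for all }w\in[d^k,\bar d]. \tag{13}$$

This is trivial for $k=0$. Suppose that it holds for $k$, and let $w\in[\rho d^k,\bar d]$. Then $w\wedge d^k\in\mathcal B_k$ and $w\vee d^k\in[d^k,\bar d]$. Submodularity gives

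$$\Psi(w)\ge\Psi(w\wedge d^k)+\Psi(w\vee d^k)-\Psi(d^k)\ge\Psi(d^{k+1})-(k+1)\delta'. \tag{14}$$

Since $d^{k+1}\ge\rho d^k$, this implies (13) for $k+1$.

Let $d^*$ solve (11). The point $w=\rho d^k+(1-\rho)d^*$ belongs to $[\rho d^k,\bar d]$. By (14) and convexity,

$$\Psi(d^{k+1})-\Psi(d^*)\le\rho\big(\Psi(d^k)-\Psi(d^*)\big)+(k+1)\delta' .$$

Hence $\Psi(d^I)-\Psi(d^*)\le2M\exp(-I/\nu)+I^2\delta'$. It suffices to take $I=\lceil\nu\log(4M/\eta)\rceil$ and $\delta'=\eta/(2I^2)$. $\square$

### 4.3 Solving the quadratic program (12) by SDD systems

In (12), delete the coordinates with $d^k_i=0$. Map the remaining box onto a cube by a translation and a positive diagonal scaling. Up to a constant, the problem becomes

$$\min_{\|\zeta\|_\infty\le1}\ \frac12\langle\zeta,H\zeta\rangle+\langle f,\zeta\rangle, \tag{15}$$

where $H$ is positive semidefinite with nonpositive off-diagonal entries.

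The data of (15) are moderate. Indeed, from $u^j$ one can move any single coordinate by half the width of $\mathcal B_k$ in at least one direction. By Theorem 3.1(iii), the corresponding remainder is moderate, and by Theorem 3.1(iv) so is $H_{ii}$. Positive semidefiniteness bounds the other entries of $H$. The bound on $f$ then follows from that on $\nabla\Psi$.

The rest of this subsection applies to any problem (15) with such a matrix $H$ and with moderate dimension $n_0$ and moderate data. We first make the matrix diagonally dominant.

**Lemma 4.1.** *Let $\bar\theta\in(0,1)$ with $1/\bar\theta$ moderate. With $O(L^2)$ SDD systems one can find $\theta\in(\bar\theta/2,\bar\theta]$ and $v>0$ such that $(H+\theta I)v\ge\frac12\mathbf 1$ and all $v_i$ and $1/v_i$ are moderate.*

*Proof.* For $\theta=1+\|H\|_\infty$, the vector $v=\mathbf 1$ has the required properties. Suppose that such a vector is known for some $\theta>\bar\theta$. Then $\operatorname{Diag}(v)(H+\theta I)\operatorname{Diag}(v)$ is SDD, so a system with matrix $H+\theta I$ is a rescaled SDD system. The iteration

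$$u\leftarrow(H+\theta I)^{-1}\big(\mathbf 1+\tfrac\theta2u\big)$$

contracts by a factor $1/2$ in the Euclidean norm. After $O(L)$ steps from $u=0$, it gives $v'$ with $\|(H+\frac\theta2I)v'-\mathbf 1\|_\infty\le\frac12$. By Lemma 2.2, $v'\ge0$. Since the off-diagonal entries are nonpositive, $v_i'\ge1/(2H_{ii}+\theta)$. Also, $\|v'\|\le3\sqrt{n_0}/\theta$. Thus $v'$ has the required properties for $\theta/2$, and $O(L)$ halvings suffice. $\square$

Let $\delta\in(0,1)$ be the required accuracy, and apply the lemma with $\bar\theta=\delta/n_0$. Replacing $H$ by $H+\theta I$ changes the objective function of (15) by at most $\delta/2$ on the cube. Put

$$K:=\operatorname{Diag}(v)(H+\theta I)\operatorname{Diag}(v),\qquad \tilde f:=\operatorname{Diag}(v)f .$$

After the substitution $\zeta=\operatorname{Diag}(v)\xi$, it remains to find a $\delta/2$-minimizer of

$$\min\Big\{F(\xi):=\frac12\langle\xi,K\xi\rangle+\langle\tilde f,\xi\rangle\ \Big|\ |\xi_i|\le1/v_i\ \text{ for all }i\Big\}. \tag{16}$$

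We have $K\mathbf 1\ge\chi\mathbf 1$ with $\chi:=\frac12\min_iv_i$. For $\mu>0$, define

$$F_\mu(\xi):=F(\xi)+\mu\sum_i\big(\exp(a_i^+)+\exp(a_i^-)\big),\qquad a_i^\pm:=\frac{\pm\xi_i-1/v_i}{\mu}.$$

Its Hessian is the SDD matrix $K+\Sigma$, where $\Sigma$ is diagonal with $\Sigma_{ii}=(\exp(a_i^+)+\exp(a_i^-))/\mu$. Let $\xi_\mu$ be the minimizer of $F_\mu$ on $\mathbb R^{n_0}$. We use the moderate constants

$$M_1:=1+\|\tilde f\|_\infty/\chi,\qquad M_2:=1+\|K\|_\infty M_1+\|\tilde f\|_\infty .$$

---

**Algorithm 3:** A penalty Newton method for solving (16)

Let $\bar\mu\in(0,1)$ be given, and put $\Gamma=\max\{2,\log M_2,\log(2/(\chi\bar\mu))\}$. Set $\xi=0$ and $\mu=4M_1$.

**Step 1.** Replace $\mu$ by $\max\{\bar\mu,\ \mu/(1+1/(8\Gamma))\}$.

**Step 2.** Replace $\xi$ by $\xi-\nabla^2F_\mu(\xi)^{-1}\nabla F_\mu(\xi)$, computed with an $\ell_\infty$ error of at most $\mu/10$.

**Step 3.** If $\mu>\bar\mu$, go to Step 1. Otherwise return the projection of $\xi$ onto the box in (16).

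---

**Theorem 4.3.** *Let $H$ be symmetric positive semidefinite with nonpositive off-diagonal entries. Suppose that the dimension, the entries of $H$ and $f$, and $1/\delta$ are moderate. Then a $\delta$-minimizer of (15) can be computed with $O(L^2)$ SDD systems that have the off-diagonal sparsity pattern of $H$.*

*Proof.* We bound the speed of the path $\xi_\mu$, then the effect of a Newton step, and finally the error of the output.

*The path.* The derivative of the penalty with respect to $\xi_i$ is odd and increasing. Hence the optimality condition can be written as $(K+\Sigma_0)\xi_\mu=-\tilde f$ with a nonnegative diagonal matrix $\Sigma_0$. Lemma 2.2 gives $\|\xi_\mu\|_\infty\le M_1$. The optimality condition then gives $|\exp(a_i^+)-\exp(a_i^-)|\le M_2-1$. Since $a_i^++a_i^-<0$, one of the two exponentials is less than $1$. Therefore, at $\xi_\mu$,

$$a_i^\pm\le\log M_2\le\Gamma. \tag{17}$$

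By the implicit function theorem, $\xi_\mu$ is differentiable in $\mu$, and

$$\Big[(K+\Sigma)\frac{d\xi_\mu}{d\mu}\Big]_i=\frac{a_i^+\exp(a_i^+)-a_i^-\exp(a_i^-)}{\mu}.$$

For $a\le\Gamma$, we have $|a|\exp(a)\le\Gamma(\exp(a)+\exp(-\Gamma))$. Thus, for $\mu\ge\bar\mu$, the right-hand side has absolute value at most

$$\Gamma\big(\Sigma_{ii}+2\exp(-\Gamma)/\mu\big)\le\Gamma(\Sigma_{ii}+\chi)\le\Gamma\,[(K+\Sigma)\mathbf 1]_i .$$

Lemma 2.2 yields

$$\|d\xi_\mu/d\mu\|_\infty\le\Gamma. \tag{18}$$

*A Newton step.* Suppose that $u:=(\xi_\mu-\xi)/\mu$ satisfies $\|u\|_\infty\le1/2$. Let $\hat\xi$ be the exact Newton iterate from $\xi$. With $a_i^\pm$ and $\Sigma$ evaluated at $\xi$,

$$[(K+\Sigma)(\hat\xi-\xi_\mu)]_i=\exp(a_i^+)\big(\exp(u_i)-1-u_i\big)-\exp(a_i^-)\big(\exp(-u_i)-1+u_i\big).$$

Since $\exp(1/2)-3/2<0.15$, this has absolute value at most $0.15\,\mu\Sigma_{ii}$. Lemma 2.2 gives $\|\hat\xi-\xi_\mu\|_\infty\le0.15\,\mu$. Including the error allowed in Step 2, the new point satisfies

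$$\|\xi-\xi_\mu\|_\infty\le\mu/4. \tag{19}$$

Inequality (19) holds initially. If it holds for $\mu$, and Step 1 produces $\mu'$, then (18) gives

$$\|\xi-\xi_{\mu'}\|_\infty\le\mu/4+\Gamma(\mu-\mu')\le\tfrac{17}{64}\mu'+\tfrac18\mu'<\tfrac12\mu'.$$

Hence (19) holds after every Step 2. The number of iterations is $O(\Gamma\log(4M_1/\bar\mu))$.

*The output.* The penalty is nonnegative, and it is at most $2n_0\mu$ on the box. Thus $F(\xi_{\bar\mu})$ exceeds the optimal value of (16) by at most $2n_0\bar\mu$. By (17) and (19), the output is within $\ell_\infty$ distance $(1+\log M_2)\bar\mu$ of $\xi_{\bar\mu}$. The gradient of $F$ is moderate between these two points. We can therefore choose $\bar\mu$, with $1/\bar\mu$ moderate, so that the output is a $\delta/2$-minimizer of (16). Then $\Gamma=O(L)$, and Algorithm 3 takes $O(L^2)$ iterations. Lemma 4.1 accounts for the remaining systems. $\square$

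**Remark 4.1.** In Lemma 4.1 and Algorithm 3, the matrices, their inverses and the right-hand sides have moderate norms. For Algorithm 3 this follows from $K\mathbf 1\ge\chi\mathbf 1$, from (17), and from the bound $\|\xi-\xi_\mu\|_\infty\le\mu/2$ before each Newton step. Step 2 allows an error, and the iteration in Lemma 4.1 is a contraction. Hence it suffices to solve every system to relative accuracy $(\varepsilon/(NU))^{O(1)}$.

### 4.4 The total number of linear systems

**Theorem 4.4.** *Suppose that $Q$ satisfies Assumption 1.1 and that each row of each $B_l$ has at most one nonzero entry. Then an $\varepsilon$-minimizer of (P) can be computed with*

$$O\big(\log^6(NU/\varepsilon)\big)$$

*SDD linear systems and $O(N)$ further operations per system. Each system has at most $2N$ unknowns and $O(N)$ nonzero entries, and it need only be solved to relative accuracy $(\varepsilon/(NU))^{O(1)}$.*

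*Proof.* Algorithm 1 forms $O(L)$ models by Theorem 4.1. Each model requires $O(L^3)$ quadratic programs by Theorem 4.2. Each quadratic program requires $O(L^2)$ SDD systems by Theorem 4.3.

Every matrix is a diagonally scaled principal submatrix of a Hessian of $\Psi$, plus a diagonal matrix. Its size and sparsity follow from $n+g\le N$ and Theorem 3.1(iii). The remaining work consists of evaluating the $O(N)$ terms of (10) and their derivatives, sparse matrix-vector products and vector operations. Remark 4.1 gives the accuracy statement. $\square$

## 5 Applications

### 5.1 Overlapping sparse group Lasso problems

We use the randomized solver of Peng and Spielman [15]. It solves a nonsingular SDD system with $O(N)$ nonzero entries and condition number $\kappa$ to relative accuracy $\delta$, with high probability. Its work is $N\log^{O(1)}(N\kappa/\delta)$ and its parallel depth is $\log^{O(1)}(N\kappa/\delta)$. A failed solve can be detected from its residual and repeated.

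**Corollary 5.1.** *Under the assumptions of Theorem 4.4, an $\varepsilon$-minimizer of (P) can be computed with high probability with work $NL^{O(1)}$ and depth $L^{O(1)}$.*

*This bound and Theorem 4.4 apply to (1), with arbitrary groups, whenever $A^TA$ satisfies Assumption 1.1 and*

$$\underline\lambda:=\min_i\Big(\lambda_1+\lambda_2\sum_{l:\,i\in G_l}w_l\Big)>0 .$$

*In that case $c=-A^Tb$ is part of the input, and $U$ must also be at least $\|b\|^2/(2\underline\lambda)$.*

*Proof.* The condition numbers are moderate by Remark 4.1, and the operations between two solves have polylogarithmic depth. This proves the first statement. The regularizer in (1) is at least $\underline\lambda\|x\|_\infty$. Comparison with $x=0$ shows that every solution satisfies $\|x\|_\infty\le\|b\|^2/(2\underline\lambda)$. We take this cube as $X$. $\square$

The next result allows an arbitrary positive definite $Q$. It applies, in particular, to the primal form of the augmented Lagrangian subproblems of [22], where $Q=A^TA+\sigma^{-1}I$ for a penalty parameter $\sigma>0$.

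**Corollary 5.2.** *In (P), replace Assumption 1.1 by the condition $P\preceq Q\preceq\kappa P$, where $\kappa\ge2$ and $P$ is a given positive definite matrix that satisfies Assumption 1.1. Define $N$ and $U$ using the decomposition of $P$, and let $U\ge\kappa$. Then an $\varepsilon$-minimizer can be computed with $O(\sqrt\kappa\,L)$ products with $Q$ and $O(\sqrt\kappa\,L^7)$ SDD systems.*

*Proof.* In the inner product $\langle x,Px'\rangle$, the quadratic part of $h$ is $1$-strongly convex and has a $\kappa$-Lipschitz gradient. Apply the accelerated proximal gradient method in this inner product, and solve each proximal subproblem to accuracy $\delta$ in function value. By [17, Proposition 4], with exact gradients and a constant proximal error,

$$h(x^k)-\min_Xh\le\Big(\sqrt{2(1-\kappa^{-1/2})^k\big(h(x^0)-\min_Xh\big)}+2k\sqrt{\kappa\delta}+\sqrt{k\delta}\Big)^2 .$$

Thus $k=O(\sqrt\kappa\,L)$ and a moderate $1/\delta$ suffice. Each subproblem is an instance of (P) with matrix $\kappa P$. Its linear term is moderate, because the extrapolated points have $\ell_\infty$ norm at most $3U$. Theorem 4.4 completes the proof. $\square$

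### 5.2 Other instances and the scope of the assumptions

Taking $Q=0$, $c=0$ and $B_l=I$ in (P) gives the geometric median of $b_1,\dots,b_g$, with $X$ a box containing these points. If some coordinates of the points are missing, we delete the corresponding rows. If they have different reliabilities, we rescale the rows. Corollary 5.1 gives nearly linear work in all these cases. The work bound was previously obtained in [9] for complete, equally weighted coordinates.

Theorem 4.4 also applies to Lasso problems ($\lambda_2=0$) in which $Q=A^TA$ is nonsingular and its *inverse* is given and diagonally dominant. An example is $Q_{ij}=r^{|i-j|}$ with $|r|<1$. The dual problem minimizes $\frac12\|A^Tb-u\|^2_{Q^{-1}}$ over $\|u\|_\infty\le\lambda_1$, and this is an instance of (P). For an $\varepsilon$-minimizer $u$, strong convexity shows that $x=Q^{-1}(A^Tb-u)$ satisfies $\frac12\|A(x-x^*)\|^2\le\varepsilon$, where $x^*$ solves the Lasso problem.

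**Remark 5.1.** Allowing one more nonzero entry in either sparsity assumption leads to a much larger class of problems.

(a) By introducing partial sums, any linear system can be rewritten with at most three variables per equation. Thus (P) with three nonzero entries in each $q_k$ contains approximate feasibility for general bounded linear programs.

(b) With two nonzero entries in the rows of $B_l$, problem (P) contains the minimization of $\sum w_{ij}|x_i-x_j|$ over $[0,1]^n$ with one coordinate fixed at $0$ and another at $1$. This is the minimum cut problem.

We know of no polylogarithmic bound on the number of Newton systems for either problem, and we claim none.

## 6 Conclusion

We have shown that sparse group Lasso problems with arbitrary overlapping groups can be solved with polylogarithmically many sparse Newton systems when the Gram matrix is given with factor width two. The proof does not evaluate the proximal mapping of the regularizer. It uses a submodular model of the step, which handles all changes of sign and support at once. The result is a worst-case guarantee: the exponent $6$ and the constants have not been optimized, and we have not tested the method numerically. It remains open whether the nested loops can be merged into a single semismooth Newton iteration with a comparable bound.
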